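\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\real}{\mathbb{R}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\bsi}{\boldsymbol{i}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bst}{\boldsymbol{t}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bsnu}{\boldsymbol{\nu}}
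\newcommand{\bsgamma}{\boldsymbol{\gamma}}
\newcommand{\bszero}{\boldsymbol{0}}

\title{Automatic higher order convergence of extrapolated randomized nets for boundary singularities and Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of randomized digital net estimates adapts to the unknown smoothness of an integrand. Its higher order guarantees are lost when derivatives blow up at the boundary of the cube, as they typically do for Gaussian inputs. We recover these guarantees uniformly in the dimension. The integrand is a sum of components $f_u(\bsx_u)$ with mixed Sobolev smoothness $\alpha>0$, measured in a norm that permits square integrable boundary singularities. We assume $\sum_u(|u|!)^\delta\Vert f_u\Vert_\alpha^p$ is bounded for some $0<p\le1$ and $\delta>0$. Medians of signed combinations of net estimates, taken under different product measures, then yield a root mean squared error of $O(N^{-\min(\alpha+1/2,1/p)+\epsilon})$ from $N$ evaluations, with a constant independent of the dimension. The algorithm is not told $\alpha$, $p$, $\delta$ or which variables are important. No non-adaptive randomized algorithm has a larger dimension-independent exponent on this class. For lognormal diffusion problems with $p$-summable expansions, $p<1$, the rate is $O(N^{-1/p+\epsilon})$. The results are asymptotic and the constants are large.
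\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo (QMC) estimates based on digital nets can have rare outliers that dominate their variance. Taking the median of independent replicates removes the outliers and reveals a much faster convergence \cite{PO,GSM}. Pan \cite{Pan} proved that for integrands of dominating mixed smoothness $\alpha$ on $[0,1]^s$, the median has a root mean squared error (RMSE) of $O(N^{-\alpha-1/2+\epsilon})$ after $N$ evaluations. This is almost optimal, and the method needs neither $\alpha$ nor a pre-designed net. Later work \cite{Pan2,YZP} made the constant independent of $s$ when the ANOVA components are suitably summable. The user does not have to know which variables matter.

Many applications fall outside this theory. Gaussian inputs are generated by the inverse distribution function, so even a very smooth model gives an integrand whose derivatives are unbounded at the boundary of the cube. Under Owen's boundary growth condition \cite{Owen} with exponent $0\le A<1/2$, the rate in \cite[Remark 2]{Pan} is $O(N^{-1+A+\epsilon})$. More interior smoothness cannot help, because $N$ uniformly distributed points usually miss a boundary layer much thinner than $1/N$. Dimension-independent bounds for lattice rules with Gaussian inputs likewise stop at first order \cite{GKNSSS}.

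In a fixed dimension the remedy is to oversample the tails and reweight. This gives higher order rates \cite{DILP,NS,DN,OWH}, including the optimal randomized rate in one dimension \cite{GKS}. However, if the same change of measure is made in every coordinate, the second moment of the likelihood ratio grows exponentially in $s$. Dimension-independent rates have been obtained by choosing the change of measure coordinate by coordinate \cite{POH}, and at higher order by decomposition methods and sparse grids \cite{NN,GHRR,Chen,DNSZ}. These constructions use information about the importance of the variables, which is what the median had allowed us to do without.

This paper shows that square integrable boundary singularities cost nothing in the exponent, even when that information is absent. Suppose
\begin{equation}\label{eqn:class}
f(\bsx)=f_\emptyset+\sum_{\emptyset\ne u\subseteq1{:}s}f_u(\bsx_u),\qquad
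\sum_{u\ne\emptyset}(|u|!)^\delta\Vert f_u\Vert_\alpha^p\le M^p,
\end{equation}
where $\alpha>0$, $0<p\le1$ and $\delta>0$. The norm $\Vert\cdot\Vert_\alpha$ is a mixed $L^2$ Sobolev norm in which each differentiation in $x_j$ is damped by a factor comparable to $\min(x_j,1-x_j)$. We construct one algorithm, depending on none of $\alpha,p,\delta,M$, whose RMSE is
$$O\bigl(N^{-\min(\alpha+1/2,\,1/p)+\epsilon}\bigr)$$
uniformly in $s$ (Theorem~\ref{thm:auto}). It is non-adaptive: all points are chosen before any value of $f$ is seen. The exponent is the best possible dimension-independent one for non-adaptive algorithms, even without singularities. In contrast, a non-adaptive method with uniformly distributed points cannot beat $N^{-1/2}$ on this class (Theorem~\ref{thm:lower}). To our knowledge, no earlier method has been proved to converge faster than $1/N$ for Gaussian inputs, uniformly in $s$, without weights or an ordering of the variables. The theorem also allows jumps and singularities on known axis-parallel hyperplanes, and so covers common discrete inputs.

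The construction replaces likelihood ratios by extrapolation. If $f$ has interactions of order at most $d$, its mean under a product of mixture distributions is a polynomial of degree at most $d$ in the mixing proportions, however large $s$ is. We may therefore sample the boundary layers with inflated probabilities and extrapolate to their true probabilities. Inflating all coordinates at once would multiply the singularities together, so we hash the coordinates into random buckets and inflate only a few buckets at a time.

Several ingredients are borrowed. Splitting the domain into pieces with decreasing budgets is used in \cite{DN}. Extrapolating in the strength of a deliberate perturbation resembles simulation-extrapolation in statistics \cite{CS}, and the hashing resembles color-coding \cite{AYZ}. We also use Smolyak's formula \cite{Smolyak} and a variant of Lepski's selection method \cite{Lepski}.

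Section~\ref{sec:back} defines the function class and bounds the Walsh coefficients we need. Section~\ref{sec:construction} constructs the estimator. Section~\ref{sec:rate} proves its convergence rate and the lower bounds. Section~\ref{sec:examples} treats boundary growth, Gaussian inputs and discrete inputs. Section~\ref{sec:disc} discusses limitations.

\section{Background and notation}\label{sec:back}

Let $\natu=\{1,2,\dots\}$, $\natu_0=\natu\cup\{0\}$ and $1{:}s=\{1,\dots,s\}$. For $u\subseteq1{:}s$ we write $\bsx_u=(x_j)_{j\in u}$, and $|\bsnu|$ is the sum of the entries of a multi-index $\bsnu$. The target is $\mu=\int_{[0,1]^s}f(\bsx)\rd\bsx$, and cost means the number of evaluations of $f$. For a random variable $X$ and $q>0$, let $\Vert X\Vert_{(q)}=(\e|X|^q)^{1/q}$. On any measure space,
\begin{equation}\label{eqn:triangle}
\Bigl\Vert\sum_iX_i\Bigr\Vert_{L^q}^p\le\sum_i\Vert X_i\Vert_{L^q}^p\qquad\text{if }0<p\le\min(1,q).
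\end{equation}
The constant $C$ may change from line to line and never depends on $s$.

\subsection{Digital nets and the median}

We use the completely random designs of \cite{Pan} with infinite precision. A net of $n=2^m$ points, $m\in\natu_0$, is given by $\vec x_{ij}=C_j\vec i+\vec D_j \bmod 2$. Here arrows denote binary digit vectors, and all entries of $C_j\in\{0,1\}^{\infty\times m}$ and $\vec D_j\in\{0,1\}^\infty$ are independent fair bits.

Let $\hat g(\bsk)$, $\bsk\in\natu_0^s$, be the coefficients of $g\in L^2([0,1]^s)$ in the orthonormal Walsh basis $\wal_{\bsk}(\bsx)=(-1)^{\sum_j\vec k_j^{\mathsf T}\vec x_j}$. Given the matrices, the average of $g$ over the net is unbiased and has variance $\sum_{\bsk\ne\bszero}Z(\bsk)\hat g(\bsk)^2$, where $Z(\bsk)$ is the indicator of $\sum_j\vec k_j^{\mathsf T}C_j=\bszero\bmod2$. Moreover $\Pr(Z(\bsk)=1)=1/n$ for $\bsk\ne\bszero$. See \cite{DP,Pan}.

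\begin{lemma}\label{lem:net}
Let $0<q\le2$. For finitely many $l$, let $w_l\in\real$ and let $\hat\mu_l$ be the average of $g_l\in L^2([0,1]^s)$ over a net of $n_l$ points. If the nets are independent, then
$$\e\Bigl|\sum_lw_l\Bigl(\hat\mu_l-\int g_l\Bigr)\Bigr|^q\le\sum_l\frac{|w_l|^q}{n_l}\sum_{\bsk\ne\bszero}|\hat g_l(\bsk)|^q.$$
\end{lemma}
\begin{proof}
Condition on all matrices. By Jensen's inequality and subadditivity of $z\mapsto z^{q/2}$, the conditional moment is at most
$$\Bigl(\sum_l\sum_{\bsk\ne\bszero}w_l^2Z_l(\bsk)\hat g_l(\bsk)^2\Bigr)^{q/2}\le\sum_l\sum_{\bsk\ne\bszero}|w_l|^qZ_l(\bsk)|\hat g_l(\bsk)|^q.$$
Now take the expectation over the matrices.
\end{proof}

A moment of low order $q$ is enough for the median. If $X^{\mathrm{med}}$ is the median of $2m-1$ independent copies of $X$, a union bound over sets of $m$ copies and Markov's inequality give
\begin{equation}\label{eqn:median}
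\Pr(|X^{\mathrm{med}}-\mu|>z)\le\bigl(4z^{-q}\,\e|X-\mu|^q\bigr)^m,\qquad z>0.
\end{equation}

\subsection{Sobolev norms that allow singularities}

\begin{definition}
A \textbf{partition of complexity} $K\in\natu$ is a collection $\cp$ of disjoint dyadic intervals that covers $[0,1)$ up to a null set and has at most $(l+2)^K$ intervals of length $2^{-l}$ for each $l\in\natu_0$.
\end{definition}

The main example, with $K=1$, is the boundary partition
$$\cp_\partial=\bigl\{[2^{-l},2^{1-l}),\ [1-2^{1-l},1-2^{-l})\ \big|\ l\ge2\bigr\}.$$
We fix partitions $\cp_1,\dots,\cp_s$ of complexity $K$. They are known to the algorithm. For boundary singularities one always takes $\cp_j=\cp_\partial$.

For $\alpha\in\natu_0$, let $H^\alpha$ be the Sobolev space on $(0,1)$ with squared norm $\sum_{k\le\alpha}\Vert g^{(k)}\Vert_{L^2}^2$. For other $\alpha>0$, define $H^\alpha$ by complex interpolation between the neighboring integers. Let $\psi_J$ be the increasing affine map of $[0,1)$ onto an interval $J$. For a function of $x_j$, put
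$$\Vert g\Vert_\alpha^2=\sum_{J\in\cp_j}|J|\,\Vert g\circ\psi_J\Vert_{H^\alpha}^2.$$
For a function of $\bsx_u$, let $\Vert g\Vert_\alpha$ be the norm in the Hilbert tensor product of these spaces over $j\in u$. When $\alpha$ is an integer,
\begin{equation}\label{eqn:norm}
\Vert g\Vert_\alpha^2=\sum_{\bsnu\in\{0,\dots,\alpha\}^u}\int\Bigl|\partial^{\bsnu}g(\bsx_u)\prod_{j\in u}|J_j(x_j)|^{\nu_j}\Bigr|^2\rd\bsx_u,
\end{equation}
where $J_j(x_j)$ is the interval of $\cp_j$ containing $x_j$, and derivatives are taken inside each box. No continuity between boxes is required. By \eqref{eqn:norm}, interpolation and tensorization, $\Vert g\Vert_\alpha$ is at least the $L^2$ norm and at most the usual mixed Sobolev norm.

\begin{definition}
For $\alpha,\delta,M>0$ and $0<p\le1$, the class $\cf_s(\alpha,p,\delta,M)$ consists of all $f$ on $[0,1]^s$ that have a decomposition satisfying \eqref{eqn:class}, with $f_\emptyset$ an arbitrary constant.
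\end{definition}

Any decomposition may be used, for instance the ANOVA or the anchored one. Product weights give the standard example. If $\Vert f_u\Vert_\alpha\le\prod_{j\in u}\gamma_j$ and $\sum_j\gamma_j^p\le\Gamma$, the sum in \eqref{eqn:class} is at most $\sum_k(k!)^{\delta-1}\Gamma^k$, which is finite for $\delta<1$. With $p=1/(\alpha+1/2)$, this is the summability condition used for nonsingular integrands in \cite[Remark 3]{Pan2}.

\subsection{Walsh coefficients after a piecewise affine map}

Let $P$ be a power of two. A \textbf{$P$-cell map} for coordinate $j$ is a map $T$ on $[0,1)$ that sends each cell $[i/P,(i+1)/P)$ increasingly and affinely onto some interval of $\cp_j$. Several cells may have the same image. Let $\lambda(T)$ be the length of the shortest image.

\begin{lemma}\label{lem:walsh}
Let $1/2<\beta'<\alpha+1/2$ and $1/\beta'\le q\le2$. Let $T=(T_j)_{j\in u}$ act coordinatewise, where $T_j$ is a $P_j$-cell map. Then, with $C$ depending only on $\alpha$ and $\beta'$,
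$$\sum_{\bsk\in\natu_0^u}|\widehat{g\circ T}(\bsk)|^q\le\Vert g\Vert_\alpha^q\prod_{j\in u}CP_j\lambda(T_j)^{-q/2}.$$
\end{lemma}
\begin{proof}
Write $k=\sum_{l\in\kappa}2^{l-1}$ with $\kappa\subset\natu$. For integer $\alpha$, let $L_\alpha(k)$ be the sum of the $\min(\alpha,|\kappa|)$ largest elements of $\kappa$, as in \cite{Dick}. Extend $L_\alpha$ linearly in $\alpha$ between integers. Choose $\theta\in(0,1)$ with $\theta\alpha>\beta'-1/2$ and put $W(k)=2^{\theta L_\alpha(k)}$. We first show
\begin{equation}\label{eqn:W}
\sum_kW(k)^2\hat\varphi(k)^2\le C\Vert\varphi\Vert_{H^\alpha}^2\quad\text{and}\quad\sum_kW(k)^{-1/(\beta'-1/2)}<\infty.
\end{equation}

Let $\kappa^+$ consist of the $i$ largest elements of $\kappa$, where $i\le|\kappa|$. By \cite[Theorem 2.5 and Section 3]{SY}, also stated in \cite[Lemma 6]{Pan}, every $\varphi\in C^i([0,1])$ satisfies
$$\hat\varphi(k)=(-1)^i\int_0^1\varphi^{(i)}(x)\,\wal_{\kappa\setminus\kappa^+}(x)\,V_{\kappa^+}(x)\rd x,$$
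where $V_{\kappa^+}$ depends only on $\kappa^+$ and $0\le V_{\kappa^+}\le\prod_{l\in\kappa^+}2^{-l}$. For integer $\alpha$ take $i=\min(\alpha,|\kappa|)$. By Bessel's inequality, the sum of $\hat\varphi(k)^2$ over all $k$ with a given $\kappa^+$ is at most $\Vert\varphi\Vert_{H^\alpha}^2\prod_{l\in\kappa^+}4^{-l}$. Summing over $\kappa^+$ proves the first part of \eqref{eqn:W} with $C=\prod_{l\ge1}(1+4^{-(1-\theta)l})$. It extends to all of $H^\alpha$ by density, and to real $\alpha$ by interpolation of weighted $\ell^2$ spaces.

For the second part let $z=\theta/(\beta'-1/2)$, so that $z\alpha>1$, and let $\Pi=\prod_{l\ge1}(1+2^{-zl})$. The $k$ with $|\kappa|<\lceil\alpha\rceil$ contribute at most $\Pi$. Otherwise let $l$ be the $\lceil\alpha\rceil$'th largest element of $\kappa$. There are $2^{l-1}$ choices of the smaller elements, and $L_\alpha(k)$ equals $\alpha l$ plus the distances from $l$ to the larger elements. These $k$ contribute at most $\Pi\sum_l2^{l-1-z\alpha l}<\infty$.

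Now let $g$ be univariate and let $T$ map the $i$'th of $P$ cells onto $J(i)$. For $k=k'+Pk''$ with $0\le k'<P$,
$$\widehat{g\circ T}(k)=\frac1P\sum_{i=0}^{P-1}\wal_{k'}(i/P)\,\widehat{g\circ\psi_{J(i)}}(k'').$$
Parseval's identity in $k'$ and \eqref{eqn:W} give
$$\sum_kW(\lfloor k/P\rfloor)^2\,\widehat{g\circ T}(k)^2\le\frac CP\sum_i\Vert g\circ\psi_{J(i)}\Vert_{H^\alpha}^2\le\frac C{\lambda(T)}\Vert g\Vert_\alpha^2.$$
Operator norms multiply under Hilbert tensor products. With $W_T(\bsk)=\prod_{j\in u}W(\lfloor k_j/P_j\rfloor)\ge1$, we therefore have
$$\sum_{\bsk}W_T(\bsk)^2\,\widehat{g\circ T}(\bsk)^2\le\Vert g\Vert_\alpha^2\prod_{j\in u}\frac C{\lambda(T_j)}.$$
This settles $q=2$. For $q<2$, H\"older's inequality bounds the sum in the lemma by the power $q/2$ of the last display times $(\sum_{\bsk}W_T(\bsk)^{-2q/(2-q)})^{1-q/2}$. Since $2q/(2-q)\ge1/(\beta'-1/2)$, the latter factor is at most $\prod_{j\in u}CP_j$.
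\end{proof}

\section{The extrapolated estimator}\label{sec:construction}

In this section $C$ depends only on $K$. Fix $m\ge3$ and a target rate $\beta\ge1/2$, and set
\begin{equation}\label{eqn:parameters}
n=2^m,\qquad q=1/\beta,\qquad\eta=(\log m)^{-1/2},\qquad d=\lceil\eta m\rceil.
\end{equation}
With this choice $(C/\eta)^{Cd}=n^{o(1)}$, while $d!$ grows faster than every power of $n$. The parameter $\beta$ will be removed in Subsection~\ref{subsec:auto}.

\subsection{Splitting the integral by buckets}

Let $c_1\ge c_2\ge\cdots$ list each number $2^{-l}$, $l\in\natu$, exactly $(l+2)^K$ times, and put $c_0=1$. If $c_\ell=2^{-l}$ then $\ell\le(l+2)^{K+1}$, so
\begin{equation}\label{eqn:csum}
\sum_{\ell\ge1}\ell^2c_\ell^{\,\theta}\le C\theta^{-3K-3}\qquad\text{for }0<\theta\le2.
\end{equation}
Let $J_{j,0}$ be a longest interval of $\cp_j$. The lengths in $\cp_j$ sum to one and $\sum_l(l+2)^K2^{-l}$ converges, so $|J_{j,0}|\ge1/C$. Give every other interval of $\cp_j$ its own index $\ell\ge1$ with $c_\ell$ equal to its length, and call it $J_{j,\ell}$. For unused indices put $J_{j,\ell}=J_{j,0}$. Let $\rho_{j,\ell}$ be the uniform density on $J_{j,\ell}$ and define
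$$\Delta_{j,0}=\rho_{j,0},\qquad\Delta_{j,\ell}=c_\ell(\rho_{j,\ell}-\rho_{j,0})\quad\text{for }\ell\ge1.$$
Then $\Vert\Delta_{j,\ell}\Vert_{L^2}\le Cc_\ell^{1/2}$ and $\sum_{\ell\ge0}\Delta_{j,\ell}=1$, with absolute convergence in $L^2$. Hence
\begin{equation}\label{eqn:expansion}
\mu=\sum_{\bsell\in\natu_0^s}I_{\bsell}(f),\qquad I_{\bsell}(f)=\int f(\bsx)\prod_{j=1}^s\Delta_{j,\ell_j}(x_j)\rd\bsx.
\end{equation}
For $\ell\ge1$ the function $\Delta_{j,\ell}$ has integral zero. Thus $I_{\bsell}(f_u)=0$ unless $\ell_j=0$ for all $j\notin u$, and in that case
\begin{equation}\label{eqn:Iell}
|I_{\bsell}(f_u)|\le\Vert f_u\Vert_\alpha\prod_{j\in u}Cc_{\ell_j}^{1/2}.
\end{equation}

For $\ell\ge1$, let $v_\ell=4^{-\lceil\log_2(\ell+1)\rceil}$. These numbers will be the inflated probabilities. They satisfy $v_\ell\ge1/(4\ell^2)$ and $\sum_\ell v_\ell<1$. Put
\begin{equation}\label{eqn:B}
\tau_\ell=c_\ell/v_\ell,\qquad B_\ell=d\,\bigl\lceil v_\ell^{-1}c_\ell^{-q/2}\bigr\rceil.
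\end{equation}
By \eqref{eqn:csum}, $\tau_\ell\le C$. Draw $H_\ell(j)$ uniformly from $1{:}B_\ell$, independently for all $\ell$ and $j$. A \textbf{bucket} is a pair $b=(\ell,i)$ with $i\in1{:}B_\ell$, and we write $j\in b$ if $H_\ell(j)=i$. We write $c_b,v_b,\tau_b,\rho_{j,b},J_{j,b}$ for the quantities with index $\ell$.

Let $S(\bsell)=\{(\ell_j,H_{\ell_j}(j))\mid\ell_j\ge1\}$ be the set of buckets used by $\bsell$. Grouping the terms of \eqref{eqn:expansion} gives
$$\mu=\sum_SI_S(f),\qquad I_S(f)=\sum_{\bsell:\,S(\bsell)=S}I_{\bsell}(f),$$
where $S$ ranges over finite sets of buckets.

\subsection{Extrapolation in the mixing proportions}

For $\bst\in\real^S$, define
$$\pi_{j,\bst}=\rho_{j,0}+\sum_{b\in S:\,j\in b}t_bv_b(\rho_{j,b}-\rho_{j,0}),\qquad
F_S(f;\bst)=\int f(\bsx)\prod_{j=1}^s\pi_{j,\bst}(x_j)\rd\bsx.$$
Each $\pi_{j,\bst}$ is affine in $\bst$ and has integral one. Therefore $F_S(f_u;\cdot)$ is a polynomial of total degree at most $|u|$. A coordinate lies in one bucket for each $\ell$, so $\pi_{j,\bst}$ is a probability density when $\bst\in[0,1]^S$.

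For a polynomial $Q$ in $\bst$, let $\Lambda_S(Q)$ be the sum of those terms of $Q$ in which every variable $t_b$, $b\in S$, occurs, evaluated at $t_b=\tau_b$. Expanding the product in $F_S$ and using $\tau_bv_b=c_b$, we obtain
\begin{equation}\label{eqn:IS}
I_S(f)=\Lambda_S\bigl(F_S(f;\cdot)\bigr).
\end{equation}
The next lemma computes $\Lambda_S$ from values at proportions that have few binary digits. For a dyadic rational $t$, let $\den(t)$ be its denominator in lowest terms, with $\den(0)=1$.

\begin{lemma}\label{lem:extrapolation}
Let $|S|\le d$ and $c_S=\prod_{b\in S}c_b$. There are a set $\ct_S\subset[0,1]^S$ of at most $6^d$ dyadic rational points and weights $w_{S,\bst}$, not depending on the $H_\ell(j)$, such that
$$\Lambda_S(Q)=\sum_{\bst\in\ct_S}w_{S,\bst}Q(\bst)$$
for all $Q$ of total degree at most $d$. Every $\bst\in\ct_S$ satisfies
\begin{equation}\label{eqn:weights}
\sum_{b\in S}\den(t_b)\le2d\qquad\text{and}\qquad|w_{S,\bst}|\le(C/\eta)^{Cd}c_S^{1-\eta}.
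\end{equation}
\end{lemma}
\begin{proof}
For $S=\emptyset$ use one point with weight one. Otherwise, for $i\ge1$ let $D_i\le2i$ be the least power of two that is at least $i$, and let $U_i$ be polynomial interpolation at $0,1/D_i,\dots,i/D_i$. The $k$'th Lagrange polynomial is $\prod_{k'\ne k}(D_it-k')/(k-k')$. The absolute values of its coefficients sum to at most $(3i)^i/(k!(i-k)!)$, and the sum of these bounds over $k$ is at most $(6e)^i$. Define functionals on univariate polynomials by
$$A_{b,0}=0,\qquad A_{b,i}(Q)=(U_iQ)(\tau_b)-(U_iQ)(0).$$
Since $\tau_b\le C$, the functional $A_{b,i}$ is a combination of $i+1$ point values whose absolute weights sum to at most $C^i\tau_b$. Our rule is
$$\sum_{\bsi\in\natu^S,\ |\bsi|\le d}\ \bigotimes_{b\in S}(A_{b,i_b}-A_{b,i_b-1}).$$
Apply it to $\prod_bt_b^{k_b}$ with $\sum_bk_b\le d$. If some $k_b=0$, the result is zero, because every $A_{b,i}$ annihilates constants. Otherwise the terms with some $i_b>k_b$ vanish, and the others telescope to $\prod_bA_{b,k_b}(t^{k_b})=\prod_b\tau_b^{k_b}$. So the rule agrees with $\Lambda_S$.

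There are at most $2^d$ indices $\bsi$. Each uses at most $\prod_b(2i_b+1)\le3^d$ points, and these satisfy $\den(t_b)\le2i_b$. The absolute weights sum to at most $C^d\prod_b\tau_b$. Finally, \eqref{eqn:csum} gives $\tau_\ell\le4\ell^2c_\ell\le C\eta^{-3K-3}c_\ell^{1-\eta}$.
\end{proof}

\subsection{Allocation of the sample}

For $\bst\in\ct_S$, put
$$P_j=\max\{\den(t_b)/v_b\mid b\in S,\ j\in b\},$$
with $P_j=1$ if this set is empty. Then $P_j$ is a power of two, and $t_bv_bP_j$ is an integer whenever $j\in b\in S$. Let $T_j$ be a $P_j$-cell map that sends $t_bv_bP_j$ cells onto $J_{j,b}$ for each such $b$, and the remaining cells onto $J_{j,0}$. It transforms the uniform density into $\pi_{j,\bst}$. Writing $T_{S,\bst}=(T_1,\dots,T_s)$, we have $F_S(f;\bst)=\int f\circ T_{S,\bst}$.

Define
$$\sigma_S=c_S^{(1/2+\eta)q},\qquad\cs=\{S\mid|S|\le d,\ n\sigma_S\ge1\}.$$
Note that $\emptyset\in\cs$. For $S\in\cs$, let $n_S$ be the least power of two that is at least $n\sigma_S$. Let $\hat F_{S,\bst}$ be the average of $f\circ T_{S,\bst}$ over a net of $n_S$ points. All nets are independent of each other and of the $H_\ell(j)$. The extrapolated estimator is
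\begin{equation}\label{eqn:estimator}
\hat\mu_\beta=\sum_{S\in\cs}\sum_{\bst\in\ct_S}w_{S,\bst}\hat F_{S,\bst}.
\end{equation}
It is a linear rule with signed weights. Each of its points has an absolutely continuous distribution, so $f$ need only be defined almost everywhere.

\begin{lemma}\label{lem:cost}
We have $\sum_{|S|\le d}\sigma_S\le(C\beta/\eta)^{Cd}$. The cost of $\hat\mu_\beta$ is nonrandom, independent of $s$, and at most $n(C\beta/\eta)^{Cd}$.
\end{lemma}
\begin{proof}
By \eqref{eqn:B} and \eqref{eqn:csum},
$$\sum_bc_b^{(1/2+\eta)q}=\sum_\ell B_\ell c_\ell^{(1/2+\eta)q}\le8d\sum_\ell\ell^2c_\ell^{\eta q}\le dR$$
for some $R$ with $1\le R\le(C\beta/\eta)^C$. Hence $\sum_{|S|\le d}\sigma_S\le\sum_{k\le d}(dR)^k/k!\le(eR)^d$. The cost is at most $6^d\sum_{S\in\cs}2n\sigma_S$.
\end{proof}

\section{Convergence rate of the median}\label{sec:rate}

\subsection{When the target rate is given}

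Under $\pi_{j,\bst}$, a coordinate in a selected bucket visits a short interval far more often than it should, and $f$ may be very large there. The next lemma shows that hashing offsets this on average. It also offsets the number of cells needed to realize the proportions.

\begin{lemma}\label{lem:hash}
Let $1/2<\beta'<\alpha+1/2$ and $1/2\le\beta\le\beta'$. There is $G\ge1$, depending only on $\alpha,\beta',K$, such that for all $S\in\cs$, $\bst\in\ct_S$ and $u\ne\emptyset$,
$$\Bigl(\e\sum_{\bsk}|\widehat{f_u\circ T_{S,\bst}}(\bsk)|^q\Bigr)^{1/q}\le G^{|u|}\Vert f_u\Vert_\alpha.$$
\end{lemma}
\begin{proof}
By the definition of $T_j$ and $|J_{j,0}|\ge1/C$,
$$P_j\lambda(T_j)^{-q/2}\le C\prod_{b\in S:\,j\in b}\den(t_b)\,v_b^{-1}c_b^{-q/2}.$$
Let $S_\ell$ be the set of buckets in $S$ with first index $\ell$. The $H_\ell(j)$ are independent over $\ell$, so the expectation of this product is at most
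$$\prod_\ell\Bigl(1+\sum_{b\in S_\ell}\frac{\den(t_b)v_\ell^{-1}c_\ell^{-q/2}}{B_\ell}\Bigr)\le\exp\Bigl(\frac1d\sum_{b\in S}\den(t_b)\Bigr)\le e^2,$$
by \eqref{eqn:B} and \eqref{eqn:weights}. The products are independent over $j$. The result now follows from Lemma~\ref{lem:walsh} and $1/q\le\beta'$.
\end{proof}

\begin{theorem}\label{thm:moment}
Let $\alpha,\delta>0$ and $0<p\le1$. Let $1/2<\beta'<\alpha+1/2$ and $\beta'\le1/p$. There are $C$ and $m_0$, depending only on $\alpha,p,\delta,\beta',K$, such that
$$\Vert\hat\mu_\beta-\mu\Vert_{(1/\beta)}\le M\,n^{-\beta+C\eta\log(1/\eta)}$$
for all $m\ge m_0$, $\beta\in[1/2,\beta']$, $s\in\natu$, $M>0$ and $f\in\cf_s(\alpha,p,\delta,M)$.
\end{theorem}
\begin{proof}
Write $X\lesssim Y$ if $X\le n^{C\eta\log(1/\eta)}Y$ for $m\ge m_0$. Thus $(C/\eta)^{Cd}\lesssim1$ and $n^{C\eta}\lesssim1$. We may assume $\eta\le1/4$. Since $p\le\min(1,q)$, inequality \eqref{eqn:triangle} applies.

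For $|u|\le d$, Lemma~\ref{lem:extrapolation} and \eqref{eqn:IS} give $\sum_{\bst}w_{S,\bst}F_S(f_u;\bst)=I_S(f_u)$. The constant $f_\emptyset$ contributes only to $I_\emptyset$. Hence $\hat\mu_\beta-\mu=E_1+E_2-E_3$, where
\begin{align*}
E_1&=\sum_{S\in\cs}\sum_{\bst\in\ct_S}w_{S,\bst}\bigl(\hat F_{S,\bst}-F_S(f;\bst)\bigr),\\
E_2&=\sum_{|u|>d}\Bigl(\sum_{S\in\cs}\sum_{\bst\in\ct_S}w_{S,\bst}F_S(f_u;\bst)-\int f_u\Bigr),\\
E_3&=\sum_{1\le|u|\le d}\ \sum_{S\notin\cs}I_S(f_u).
\end{align*}

First consider the sampling error $E_1$. Apply \eqref{eqn:triangle} on the product of the probability space with counting measure. Together with Lemma~\ref{lem:hash}, this gives
$$\e\sum_{\bsk\ne\bszero}|\widehat{f\circ T_{S,\bst}}(\bsk)|^q\le\Bigl(\sum_{u\ne\emptyset}G^{p|u|}\Vert f_u\Vert_\alpha^p\Bigr)^{q/p}\le CM^q,$$
because $G^{pk}(k!)^{-\delta}$ is bounded in $k$. For $S\in\cs$, the bound \eqref{eqn:weights} and $\sigma_S\ge1/n$ yield
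$$\frac{|w_{S,\bst}|^q}{\sigma_S}\lesssim c_S^{(1/2-2\eta)q}=\sigma_S\,c_S^{-3\eta q}\le\sigma_S^{1-6\eta}\le n^{6\eta}\sigma_S.$$
We now use Lemma~\ref{lem:net} conditionally on the $H_\ell(j)$, and then Lemma~\ref{lem:cost}:
$$\e|E_1|^q\le CM^q\sum_{S\in\cs}\sum_{\bst\in\ct_S}\frac{|w_{S,\bst}|^q}{n\sigma_S}\lesssim\frac{M^q}n\,6^d\sum_{S\in\cs}\sigma_S\lesssim\frac{M^q}n.$$
So $\Vert E_1\Vert_{(q)}\lesssim Mn^{-\beta}$.

Next consider $E_2$. The number $F_S(f_u;\bst)$ is the zeroth Walsh coefficient of $f_u\circ T_{S,\bst}$, so Lemma~\ref{lem:hash} gives $\Vert F_S(f_u;\bst)\Vert_{(q)}\le G^{|u|}\Vert f_u\Vert_\alpha$. Also $|\int f_u|\le\Vert f_u\Vert_\alpha$. The number of pairs $(S,\bst)$ is $\lesssim n$ by Lemma~\ref{lem:cost}, and $|w_{S,\bst}|\lesssim1$. By \eqref{eqn:triangle},
$$\Vert E_2\Vert_{(q)}^p\lesssim n\sum_{|u|>d}G^{p|u|}\Vert f_u\Vert_\alpha^p\le nM^p\sup_{k>d}\frac{G^{pk}}{(k!)^\delta}\le nM^pd^{-\delta d/2}$$
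for large $m$. Since $(d\log d)/m\to\infty$, we get $\Vert E_2\Vert_{(q)}\le Mn^{-\beta'}$ for large $m$.

Finally consider $E_3$. Suppose $|u|\le d$, $I_{\bsell}(f_u)\ne0$ and $S(\bsell)\notin\cs$. Then $|S(\bsell)|\le d$, so $\sigma_{S(\bsell)}<1/n$ and
$$\prod_{j\in u}c_{\ell_j}\le c_{S(\bsell)}<n^{-\beta/(1/2+\eta)}.$$
In \eqref{eqn:Iell} write $c_\ell^{1/2}=c_\ell^{1/2-\eta}c_\ell^\eta$, and note that $(1/2-\eta)/(1/2+\eta)\ge1-4\eta$. Summing over $\bsell$ gives
$$|E_3|\le n^{-\beta(1-4\eta)}\sum_{1\le|u|\le d}\Vert f_u\Vert_\alpha\Bigl(C\sum_{\ell\ge0}c_\ell^\eta\Bigr)^{|u|}\lesssim Mn^{-\beta}.$$
The last step uses \eqref{eqn:csum} and $\sum_{u\ne\emptyset}\Vert f_u\Vert_\alpha\le M$, which holds because $p\le1$. Combining the three bounds by \eqref{eqn:triangle} completes the proof.
\end{proof}

\begin{remark}
The exponents in this proof balance exactly. Up to small factors, a square integrable function can have size $c^{-1/2}$ on an interval of length $c$. We need $c^{-q/2}$ buckets to offset the $q$'th power of that size, which leaves $nc^{q/2}$ points for each bucket. Each has weight $c$, so their total contribution in Lemma~\ref{lem:net} is $c^{-q/2}\,c^q/(nc^{q/2})=1/n$, whatever the value of $c$.
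\end{remark}

\subsection{When the target rate is unknown}\label{subsec:auto}

We run the estimator for a grid of targets, and let each more ambitious target change the answer by only a limited amount. Put
$$h=\sqrt\eta,\qquad\beta_i=\tfrac12+ih,\qquad\omega_i=n^{-\beta_i+h},\qquad0\le i\le\bar\imath=\lceil h^{-2}\rceil.$$
Let $\hat\mu^{(i)}$ be the median of $2m-1$ independent copies of $\hat\mu_{\beta_i}$, each with its own hash values and nets. Set $\tilde\mu_0=\hat\mu^{(0)}$. For $i\ge1$, let $\tilde\mu_i$ be the point of
$$[\tilde\mu_{i-1}-\omega_{i-1},\ \tilde\mu_{i-1}+\omega_{i-1}]$$
nearest to $\hat\mu^{(i)}$. The output is $\tilde\mu=\tilde\mu_{\bar\imath}$.

Since $\beta_{\bar\imath}\le3/h$, Lemma~\ref{lem:cost} shows that the total cost is $n^{1+o(1)}$. Given a budget $N$, we use the largest $m$ whose cost is at most $N$. Then $n=N^{1-o(1)}$, where the $o(1)$ term depends only on $K$. The only inputs are $N$ and the partitions, and all sample points are chosen without looking at $f$.

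\begin{theorem}\label{thm:auto}
Let $\alpha,\delta,M,\epsilon>0$ and $0<p\le1$. There is $N_0=N_0(\alpha,p,\delta,M,\epsilon,K)$ such that for all $N\ge N_0$, all $s\in\natu$ and all $f\in\cf_s(\alpha,p,\delta,M)$,
$$\bigl(\e(\tilde\mu-\mu)^2\bigr)^{1/2}\le N^{-\min(\alpha+1/2,\,1/p)+\epsilon}.$$
\end{theorem}
\begin{proof}
Put $\beta'=\min(\alpha+1/2,1/p)-\epsilon/2$. We may assume $\epsilon$ is so small that $\beta'>1/2$. Let $i^*$ be the largest index with $\beta_{i^*}\le\beta'$. Because $\beta_{\bar\imath}\to\infty$, we have $\beta_{i^*}>\beta'-h$ for large $m$.

Let $e_i=|\hat\mu^{(i)}-\mu|$. Projection onto an interval is $1$-Lipschitz, so
$$|\tilde\mu_i-\mu|\le e_i+(|\tilde\mu_{i-1}-\mu|-\omega_{i-1})_+.$$
By induction, $(|\tilde\mu_{i^*}-\mu|-\omega_{i^*})_+\le\sum_{i\le i^*}(e_i-\omega_i)_+$. The later steps move the estimate by at most $\sum_{i\ge i^*}\omega_i$, which is at most $2\omega_{i^*}$ once $n^{-h}\le1/2$. Thus
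\begin{equation}\label{eqn:clip}
|\tilde\mu-\mu|\le3\omega_{i^*}+\sum_{i\le i^*}(e_i-\omega_i)_+.
\end{equation}

Since $\eta\log(1/\eta)=o(h)$ and $n^h\to\infty$, Theorem~\ref{thm:moment} gives $\Vert\hat\mu_{\beta_i}-\mu\Vert_{(1/\beta_i)}\le n^{-h/2}\omega_i$ for all $i\le i^*$ and large $m$. Using \eqref{eqn:median} and $1/\beta_i\ge p$, we find for large $m$ that
$$\Pr(e_i>z)\le n^{-phm/4}(\omega_i/z)^{pm}\qquad\text{for }z\ge\omega_i.$$
Multiplying by $2z$ and integrating gives
$$\e(e_i-\omega_i)_+^2\le\frac{2\omega_i^2}{pm-2}\,n^{-phm/4}.$$
As $hm\to\infty$, the root mean square of the sum in \eqref{eqn:clip} decays faster than every power of $n$. The RMSE is therefore at most $4n^{-\beta'+2h}$ for large $m$. The claim follows from $h\to0$ and $n=N^{1-o(1)}$.
\end{proof}

\subsection{Optimality of the rate}

A randomized algorithm is \textbf{non-adaptive} if its sample points do not depend on $f$. Its output may be any measurable function of its random seed and the observed values. Part (i) below is Bakhvalov's classical bound \cite{Bakhvalov}.

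\begin{theorem}\label{thm:lower}
Let $\alpha,\delta>0$ and $0<p\le1$. There is $c=c(\alpha,p,\delta)>0$ such that every randomized algorithm using at most $N$ evaluations has worst-case RMSE over $\cf_s(\alpha,p,\delta,1)$ at least
\begin{enumerate}
\item[(i)] $cN^{-\alpha-1/2}$, for every $s$;
\item[(ii)] $cN^{-1/p}$, if it is non-adaptive and $s\ge16N$;
\item[(iii)] $cN^{-1/2}$, if it is non-adaptive, each of its points is uniformly distributed, and $\cp_1=\cp_\partial$.
\end{enumerate}
Parts (i) and (ii) remain true if $\Vert\cdot\Vert_\alpha$ is replaced by the usual mixed Sobolev norm and only components with $|u|\le2$ are allowed.
\end{theorem}
\begin{proof}
For (i) and (ii) we construct a random $f$ with two properties. First, $f\in\cf_s(\alpha,p,\delta,L)$ with probability at least $3/4$, using the usual mixed Sobolev norm. Second, for each fixed seed, with probability at least $3/4$ the conditional law of $\mu$ given the available information is Gaussian with standard deviation at least $v$.

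Such a law gives probability at most $0.4$ to any interval of length $v$. The error of the algorithm on $f/L$ therefore exceeds $v/(2L)$ with probability at least $0.45$. With probability at least $0.2$, this happens while $f/L$ lies in the class. Hence the worst-case RMSE is at least $v/(5L)$.

For (i), take a smooth $\varphi$ with compact support in $(0,1)$ and integral one. Let $f(\bsx)=\sum_{i=1}^{2N}\xi_i\varphi(2Nx_1-i+1)$ with independent standard normal $\xi_i$. Then $\Vert f\Vert_{H^\alpha}\le CN^\alpha(\sum_i\xi_i^2/N)^{1/2}$, directly for integer $\alpha$ and by interpolation otherwise. So we can take $L=CN^\alpha$. At least $N$ of the $\xi_i$ remain unobserved and $\mu=\sum_i\xi_i/(2N)$, so $v=1/(2\sqrt N)$.

For (ii), let $i$ be uniform on $1{:}16N$, let $\xi_j,\xi_j'$ be independent standard normal variables, and put
$$f(\bsx)=\sum_{j=1}^{16N}\bigl(\xi_j\cos2\pi(x_i-x_j)+\xi_j'\sin2\pi(x_i-x_j)\bigr).$$
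The term $j=i$ is constant and $\mu=\xi_i$. Each other term is a component with $|u|=2$ and norm at most $C(|\xi_j|+|\xi_j'|)$. By Markov's inequality we can take $L=CN^{1/p}$.

By the addition formulas, $f(\bsx)=A(\bsx)\cos2\pi x_i+A'(\bsx)\sin2\pi x_i$, where $A(\bsx)$ and $A'(\bsx)$ are linear forms in $(\xi,\xi')$ that do not depend on $i$. Reveal to the algorithm both $i$ and these two forms at each of its $N$ points. The points are fixed by the seed, so the forms span a space of dimension at most $2N$ that does not depend on $i$. Let $\Pi$ be the orthogonal projection onto this space. The conditional variance of $\xi_j$ is $1-\Pi_{jj}$, and $\sum_j\Pi_{jj}\le2N$. At most $4N$ indices have conditional variance below $1/2$, so we can take $v=1/\sqrt2$.

For (iii), choose $J\in\cp_\partial$ with $1/(8N)<|J|\le1/(4N)$. The functions $\pm|J|^{-1/2}\mathbf 1\{x_1\in J\}$ have norm one and integrals $\pm|J|^{1/2}$. With probability at least $3/4$, no point has its first coordinate in $J$, and the algorithm then gives the same output for both functions. One of them has mean squared error at least $3|J|/4$.
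\end{proof}

\begin{remark}
The functions $|J|^{-1/2}\mathbf 1\{x_1\in J\}$, $J\in\cp_\partial$, are orthonormal in $L^2$. No finite-dimensional space of control variates approximates them all. The rate in Theorem~\ref{thm:auto} thus holds on a class where the usual route, linear $L^2$ approximation followed by Monte Carlo on the residual, gives only $N^{-1/2}$.
\end{remark}

\section{Examples}\label{sec:examples}

In Subsections~\ref{subsec:growth} and \ref{subsec:gauss} every $\cp_j$ equals $\cp_\partial$, so the same algorithm is used in both.

\subsection{When $f$ satisfies a boundary growth condition}\label{subsec:growth}

Let $\alpha\in\natu$ and $A<1/2$. Suppose the components obey a weighted, order $\alpha$ version of Owen's condition:
$$|\partial^{\bsnu}f_u(\bsx_u)|\le\prod_{j\in u}\gamma_j\min(x_j,1-x_j)^{-A-\nu_j},\qquad\bsnu\in\{0,\dots,\alpha\}^u.$$
Since $|J_j(x_j)|\le\min(x_j,1-x_j)$, equation~\eqref{eqn:norm} gives $\Vert f_u\Vert_\alpha\le\prod_{j\in u}C\gamma_j$. If $\sum_{j\ge1}\gamma_j^{1/(\alpha+1/2)}<\infty$, the RMSE is $O(N^{-\alpha-1/2+\epsilon})$ uniformly in $s$. The exponent $A$ affects only the constant.

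For example, consider the family used in the experiments of \cite{GSM,Pan},
$$f_c(\bsx)=\prod_{j=1}^s\Bigl(1+e^{-\lceil c\rceil j}\Bigl(x_j^c-\frac1{1+c}\Bigr)\Bigr),\qquad c>0.$$
It satisfies the growth condition for every $\alpha$ with $A=0$ and geometrically decaying $\gamma_j$. The RMSE of $\tilde\mu$ therefore decays faster than every power of $N$, uniformly in $s$.

\subsection{When the inputs are Gaussian}\label{subsec:gauss}

Let $\Phi$ be the standard normal distribution function, applied coordinatewise, and let $\boldsymbol Y$ be a standard normal vector in $\real^s$. Then $\e F(\boldsymbol Y)$ is the integral of $f=F\circ\Phi^{-1}$. For $\alpha\in\natu$, the Gaussian mixed Sobolev norm of a function of $\bsy_u$ is given by
$$\Vert F_u\Vert_{W^\alpha}^2=\sum_{\bsnu\in\{0,\dots,\alpha\}^u}\e|\partial^{\bsnu}F_u(\boldsymbol Y_u)|^2.$$

\begin{corollary}\label{cor:gauss}
Let $\alpha\in\natu$, $0<p\le1$ and $\delta,M>0$. Over all $F=F_\emptyset+\sum_{u\ne\emptyset}F_u(\bsy_u)$ with $\sum_{u\ne\emptyset}(|u|!)^\delta\Vert F_u\Vert_{W^\alpha}^p\le M^p$, the RMSE of $\tilde\mu$ is $O(N^{-\min(\alpha+1/2,1/p)+\epsilon})$ for every $\epsilon>0$, uniformly in $s$. No non-adaptive randomized algorithm attains a larger exponent on this class uniformly in $s$.
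\end{corollary}
\begin{proof}
Let $w(x)=x(1-x)$ and $D=w\partial_x$. The identity $w^{k+1}\partial_x^{k+1}=(D-kw')\,w^k\partial_x^k$ shows that $w^k\partial_x^k$ is a combination of $D^0,\dots,D^k$ with bounded coefficients. Under the substitution $x=\Phi(y)$ we have $D=r(y)\partial_y$, where
$$r(y)=\frac{\Phi(y)\Phi(-y)}{\Phi'(y)}=\Phi(y)\int_0^\infty e^{-yz-z^2/2}\rd z.$$
The function $r$ is even. The second expression shows that $r$ and all its derivatives are bounded for $y\ge0$, and hence on $\real$. So $w^k\partial_x^k$ is a combination of $\partial_y^0,\dots,\partial_y^k$ with bounded coefficients.

As $|J_j(x)|\le2w(x)$, we conclude that $\Vert F_u\circ\Phi^{-1}\Vert_\alpha\le C^{|u|}\Vert F_u\Vert_{W^\alpha}$. Thus $f\in\cf_s(\alpha,p,\delta/2,CM)$ and Theorem~\ref{thm:auto} applies.

Conversely, all derivatives of $\Phi$ are bounded. For $|u|\le2$, the norm $\Vert f_u\circ\Phi\Vert_{W^\alpha}$ is therefore at most a constant times the usual mixed Sobolev norm of $f_u$. Parts (i) and (ii) of Theorem~\ref{thm:lower} give the last claim.
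\end{proof}

\begin{corollary}\label{cor:lognormal}
Let $0<p<1$ and $A>0$, and let $\gamma_j\ge0$ satisfy $\sum_{j\ge1}\gamma_j^p<\infty$. Suppose $F\in C^\infty(\real^s)$ satisfies
\begin{equation}\label{eqn:lognormal}
|\partial^{\bsnu}F(\bsy)|\le A\,|\bsnu|!\,\bsgamma^{\bsnu}\exp\Bigl(A\sum_{j=1}^s|y_j|\Bigr)\qquad\text{for all }\bsnu\in\natu_0^s,\ \bsy\in\real^s,
\end{equation}
where $\bsgamma^{\bsnu}=\prod_j\gamma_j^{\nu_j}$. Then the RMSE of $\tilde\mu$ is $O(N^{-1/p+\epsilon})$ for every $\epsilon>0$, uniformly in $s$.
\end{corollary}
\begin{proof}
Choose an integer $\alpha\ge1/p$ and $0<\delta<1-p$. We use the anchored decomposition, in which $F_\emptyset=F(\bszero)$ and
$$F_u(\bsy_u)=\int_{\bszero}^{\bsy_u}\Bigl(\prod_{j\in u}\partial_j\Bigr)F(\bsz_u,\bszero)\rd\bsz_u.$$
For $\bsnu\in\{0,\dots,\alpha\}^u$ put $\nu_j'=\max(\nu_j,1)$. Then
$$|\partial^{\bsnu}F_u(\bsy_u)|\le A\,|\bsnu'|!\,\bsgamma^{\bsnu'}\prod_{j\in u}(1+|y_j|)e^{A|y_j|},$$
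so $\Vert F_u\Vert_{W^\alpha}\le C^{|u|}\sum_{\bsnu\in\{1,\dots,\alpha\}^u}|\bsnu|!\,\bsgamma^{\bsnu}$.

Following \cite{DKLNS}, repeat each $\gamma_j^p$ exactly $\alpha$ times. The sum of $\bsgamma^{p\bsnu}$ over $\bsnu\in\{0,\dots,\alpha\}^s$ with $|\bsnu|=k$ is at most the $k$'th elementary symmetric polynomial of the repeated sequence. This is at most $(\alpha\sum_j\gamma_j^p)^k/k!$. Since $|u|\le|\bsnu|$ in the bound on $\Vert F_u\Vert_{W^\alpha}$,
$$\sum_{u\ne\emptyset}(|u|!)^\delta\Vert F_u\Vert_{W^\alpha}^p\le\sum_{k\ge1}(k!)^{\delta+p-1}\Bigl(C\alpha\sum_{j\ge1}\gamma_j^p\Bigr)^k<\infty.$$
Corollary~\ref{cor:gauss} completes the proof.
\end{proof}

Consider $-\nabla\cdot(a\nabla U)=g$ on a bounded Lipschitz domain, with zero boundary values, $g\in H^{-1}$ and $a=\exp(\sum_{j\le s}y_j\phi_j)$. By \cite[Theorem 14]{GKNSSS},
$$\Vert\partial^{\bsnu}_{\bsy}U\Vert_{H_0^1}\le|\bsnu|!\,\bsgamma^{\bsnu}\,\frac{\Vert g\Vert_{H^{-1}}}{\operatorname{ess\,inf}a},\qquad\gamma_j=\frac{\Vert\phi_j\Vert_{L^\infty}}{\log2}.$$
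Every bounded linear functional of $U$ thus satisfies \eqref{eqn:lognormal} when the $\gamma_j$ are bounded. If $\sum_j\Vert\phi_j\Vert_{L^\infty}^p<\infty$ with $p<1$, we obtain the exponent $1/p$, up to $\epsilon$. The lattice rules of \cite{GKNSSS} have the proven exponent $\min(1,1/p-1/2)$ and are built from the $\gamma_j$. Sparse grids built from the $\gamma_j$ can exceed the exponent $1/p$ when $p$ is small \cite{DNSZ}. This is consistent with Theorem~\ref{thm:lower}, where the important variables are unknown.

\subsection{When the inputs are discrete}

Suppose the $j$'th input is discrete and is generated by inversion. Assume that for every $l\in\natu_0$, at most $(l+2)^K/2$ of its values have probability at least $2^{-l}$. A single $K$ works for supports of bounded size, and for Poisson or geometric laws with bounded means.

Let $\cp_j$ consist of the maximal dyadic intervals on which the quantile function is almost everywhere constant. Each value contributes at most two intervals of each length, so $\cp_j$ has complexity $K$. If all inputs are of this kind and each $f_u$ is a function of the inputs in $u$, then $\Vert f_u\Vert_\alpha=\Vert f_u\Vert_{L^2}$ for every $\alpha$. Theorem~\ref{thm:auto} gives the rate $O(N^{-1/p+\epsilon})$ whenever $\sum_u(|u|!)^\delta\Vert f_u\Vert_{L^2}^p$ is bounded with $p\le1$ and $\delta>0$. The probabilities need not be dyadic, and discrete and continuous coordinates may be mixed in Theorem~\ref{thm:auto}.

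\section{Discussion}\label{sec:disc}

The main limitation is the size of the factors hidden in $N^\epsilon$. They are of the form $N^{o(1)}$, but the $o(1)$ term decays only like a power of $1/\log\log N$. We have not tested the algorithm numerically and do not claim that it is competitive at practical sample sizes. When the interactions are known to have low order, one could take $d$ to be that order. Sharing one net across all $\bst\in\ct_S$ should also cancel much of the sampling error. Tuning along these lines is a natural next step.

The condition $p\le1$ covers every summability exponent for which Theorem~\ref{thm:lower} permits a non-adaptive rate beyond $1/N$. Our proof needs it because most coordinates are sampled from $J_{j,0}$. This shifts the mean of each component, and the shifts add up without cancellation. We do not know the best exponent for singular integrands when $1<p<2$.

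The singular sets must be axis-parallel and known, so the kinks of option payoffs are not covered. The lower bound $N^{-1/p}$ concerns non-adaptive algorithms, and we make no claim about methods that choose points from earlier function values. Finally, the nets enter only through Lemma~\ref{lem:net}. Any randomization with a digital shift and $\Pr(Z(\bsk)=1)\le C/n$ uniformly in $s$ can be used instead, for example the coarsely scrambled sequences of \cite{YZP}.

\begin{thebibliography}{99}

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42:844--856, 1995.

\bibitem{Bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Journal of Complexity}, 31:502--516, 2015. Russian original, 1959.

\bibitem{Chen} P.~Chen. Sparse quadrature for high-dimensional integration with Gaussian measure. \emph{ESAIM: M2AN}, 52:631--657, 2018.

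\bibitem{CS} J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association}, 89:1314--1328, 1994.

\bibitem{Dick} J.~Dick. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. \emph{SIAM Journal on Numerical Analysis}, 46:1519--1553, 2008.

\bibitem{DILP} J.~Dick, C.~Irrgeher, G.~Leobacher, and F.~Pillichshammer. On the optimal order of integration in Hermite spaces with finite smoothness. \emph{SIAM Journal on Numerical Analysis}, 56:684--707, 2018.

\bibitem{DKLNS} J.~Dick, F.~Y. Kuo, Q.~T. Le~Gia, D.~Nuyens, and C.~Schwab. Higher order QMC Petrov--Galerkin discretization for affine parametric operator equations with random field inputs. \emph{SIAM Journal on Numerical Analysis}, 52:2676--2702, 2014.

\bibitem{DP} J.~Dick and F.~Pillichshammer. \emph{Digital Nets and Sequences}. Cambridge University Press, 2010.

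\bibitem{DN} D.~D\~ung and V.~K. Nguyen. Optimal numerical integration and approximation of functions on $\real^d$ equipped with Gaussian measure. \emph{IMA Journal of Numerical Analysis}, 44:1242--1267, 2024.

\bibitem{DNSZ} D.~D\~ung, V.~K. Nguyen, C.~Schwab, and J.~Zech. \emph{Analyticity and Sparsity in Uncertainty Quantification for PDEs with Gaussian Random Field Inputs}. Springer, 2023.

\bibitem{GHRR} M.~Gnewuch, A.~Hinrichs, K.~Ritter, and R.~R\"u{\ss}mann. Infinite-dimensional integration and $L^2$-approximation on Hermite spaces. \emph{Journal of Approximation Theory}, 300, 2024.

\bibitem{GKS} T.~Goda, Y.~Kazashi, and Y.~Suzuki. Randomizing the trapezoidal rule gives the optimal RMSE rate in Gaussian Sobolev spaces. \emph{Mathematics of Computation}, 93, 2024. arXiv:2212.11476.

\bibitem{GSM} T.~Goda, K.~Suzuki, and M.~Matsumoto. A universal median quasi-Monte Carlo integration. \emph{SIAM Journal on Numerical Analysis}, 62:533--566, 2024.

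\bibitem{GKNSSS} I.~G. Graham, F.~Y. Kuo, J.~A. Nichols, R.~Scheichl, C.~Schwab, and I.~H. Sloan. Quasi-Monte Carlo finite element methods for elliptic PDEs with lognormal random coefficients. \emph{Numerische Mathematik}, 131:329--368, 2015.

\bibitem{Lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466, 1991.

\bibitem{NN} D.~T.~P. Nguyen and D.~Nuyens. MDFEM: Multivariate decomposition finite element method for elliptic PDEs with lognormal diffusion coefficients using higher-order QMC and FEM. \emph{ESAIM: M2AN}, 55:1461--1505, 2021.

\bibitem{NS} D.~Nuyens and Y.~Suzuki. Scaled lattice rules for integration on $\real^d$ achieving higher-order convergence with error analysis in terms of orthogonal projections onto periodic spaces. \emph{Mathematics of Computation}, 92:307--347, 2023.

\bibitem{OWH} D.~Ouyang, X.~Wang, and Z.~He. Achieving high convergence rates by quasi-Monte Carlo and importance sampling for unbounded integrands. \emph{SIAM Journal on Numerical Analysis}, 62, 2024.

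\bibitem{Owen} A.~B. Owen. Halton sequences avoid the origin. \emph{SIAM Review}, 48:487--503, 2006.

\bibitem{Pan} Z.~Pan. Automatic optimal-rate convergence of randomized nets using median-of-means. \emph{Mathematics of Computation}, 95, 2026. arXiv:2411.01397.

\bibitem{Pan2} Z.~Pan. Dimension-independent convergence rates of randomized nets using median-of-means. \emph{Mathematics of Computation}, 2026. arXiv:2505.13815.

\bibitem{POH} Z.~Pan, D.~Ouyang, and Z.~He. Quasi-Monte Carlo integration over $\real^s$ with boundary-damping importance sampling. Preprint, 2025.

\bibitem{PO} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. \emph{Mathematics of Computation}, 93:2265--2289, 2024.

\bibitem{Smolyak} S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady}, 4:240--243, 1963.

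\bibitem{SY} K.~Suzuki and T.~Yoshiki. Formulas for the Walsh coefficients of smooth functions and their application to bounds on the Walsh coefficients. \emph{Journal of Approximation Theory}, 205:1--24, 2016.

\bibitem{YZP} Z.~Ye, C.~Zhu, and Z.~Pan. Robust high-dimensional integration using medians of coarsely scrambled Sobol' sequences. arXiv:2609.05979, 2026.

\end{thebibliography}
\end{document}
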